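# Personalized Policy Training at the Parametric Rate: Actor-Critic with a Predictive Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

For personalized federated actor-critic with $K$ agents and linear value functions, Wang, Yang and Su obtained squared critic error $\tilde O((1-\gamma)^{-4}(TK)^{-1/2})$ and squared policy gradient norm $\tilde O((1-\gamma)^{-6}(TK)^{-1/2})$ after $T$ rounds of $L=K^2$ transitions. Under weaker assumptions, we give an algorithm for which both errors are $\tilde O(\min\{C_{\rm cov}/N,\,N^{-2/3}\})$, where $N=TL$. The coverability coefficient $C_{\rm cov}$ is always finite and does not depend on $N$. For $L=K^2$, the rate is therefore $\tilde O(C_{\rm cov}/(TK^2))$. This also improves on the $N^{-2/3}$ rate of variance-reduced policy gradient methods, with no dependence on the number of policy parameters. Under the earlier exploration condition, no explicit power of $1/(1-\gamma)$ remains. When the features span the constant function, the horizon enters as $(1-\gamma)^{-2}$. A lower bound of $\Omega((1-\gamma)^{-2}N^{-1})$ holds for every $K$, even with unlimited communication and a known shared subspace. The upper bound rests on a linear relation that the Bellman equation imposes, at each single state, on the critics of all policies. This relation lets an agent predict most critics and policy gradients from a few stored ones.

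## 1 Introduction

Agents that act in different environments generally need different policies. Personalized federated reinforcement learning asks how quickly such policies can be trained, and how much the agents gain from common structure. Since interaction is usually the scarce resource, we measure progress against the number $N$ of transitions drawn by each agent.

Xiong et al. [3] and Wang et al. [2] studied personalized policy evaluation with a shared representation. Wang, Yang and Su [1] treated policy optimization. Their algorithm, pFedAC, learns a common subspace, local critic heads and local actors. Its squared errors are bounded at the rate $(TK)^{-1/2}$ when each round has $L=K^2$ transitions, which is $\sqrt{K/N}$ in terms of samples. They left the dependence on $1-\gamma$ open.

For a single agent, standard actor-critic (AC) analyses bound the squared gradient norm at the rate $N^{-1/2}$ [5, 6, 7]. Variance reduction gives $N^{-2/3}$ [8, 9], and Paczolay et al. [9] showed that this is optimal in a black-box model. Ni et al. [11] reached $p^2/N$ for policies with $p$ parameters, assuming a Bellman-complete class of action-value functions. To our knowledge, no rate faster than $N^{-2/3}$ and free of $p$ was known when only the state-value functions are linear, which is the model of [1].

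**Contributions.**

- We design a personalized memory-based AC algorithm (**pMemAC**). It runs in polynomial time on one Markovian trajectory per agent and uses no resets, importance weights or communication.
- We prove that its critic error and squared gradient norm are $\tilde O(\min\{C_{\rm cov}/N,N^{-2/3}\})$ for every agent (Theorem 1). The theorem needs no shared subspace, diversity condition or one-step contraction.
- We remove the explicit factors $(1-\gamma)^{-4}$ and $(1-\gamma)^{-6}$ of [1]. When the features span the constants, the exploration constant of [1] itself deteriorates with the horizon. In that case we prove a total dependence of $(1-\gamma)^{-2}$ (Corollary 1).
- We prove a lower bound that matches in $N$, $K$ and $1-\gamma$, up to logarithms (Theorem 2). In particular, at fixed $N$ the model of [1] admits no worst-case speedup in $K$.

The guarantee is for a new algorithm, and we do not claim it for pFedAC. Appendix B discusses earlier work and credits the techniques we borrow.

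## 2 Preliminaries

**Markov decision process.** An MDP has a possibly infinite state space $\mathcal S$, a finite action space $\mathcal A$, a kernel $P$, a reward $R$ and a discount factor $\gamma\in(0,1)$. A policy $\pi_\theta$, $\theta\in\mathbb R^p$, has state kernel $\mathcal K_\theta$, stationary distribution $\mu_\theta$ and value function $V_\theta$. For a given initial distribution $\eta$, the objective is $J(\theta)=\mathbb E_{s\sim\eta}V_\theta(s)$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Linear critic.** As in [1], there are known features $\phi:\mathcal S\to\mathbb R^d$ with

$$V_\theta(s)=\phi(s)^\top z_\theta\qquad\text{for all } s,\theta. \tag{1}$$

We change coordinates by a known invertible matrix $M$. The choice $M=2I$ covers the setting of [1]. Define

$$y_\theta=Mz_\theta,\qquad W_\theta=\frac{\partial y_\theta}{\partial\theta}\in\mathbb R^{d\times p},\qquad Y_\theta=[\,y_\theta,\;W_\theta\,],\qquad \Gamma=\|M^{-1}\|,$$

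$$\psi(s,s')=M^{-\top}\big(\phi(s)-\gamma\phi(s')\big).$$

Let $\bar\psi(s,a)=\mathbb E[\psi(s,s')\mid s,a]$ and $\bar\psi_\theta(s)=\sum_a\pi_\theta(a|s)\bar\psi(s,a)$.

**Gradient Bellman equation.** The Bellman equation and its derivative [11, 14] state that, at every $s$,

$$\bar\psi_\theta(s)^\top y_\theta=\sum_a\pi_\theta(a|s)R(s,a), \tag{2}$$

$$\bar\psi_\theta(s)^\top W_\theta=\sum_a\big(R(s,a)-\bar\psi(s,a)^\top y_\theta\big)\nabla\pi_\theta(a|s)^\top. \tag{3}$$

Put $u=\Gamma^{-1}M^{-\top}\mathbb E_\eta\phi$. Then $J(\theta)=\Gamma u^\top y_\theta$ and $\nabla J(\theta)=\Gamma W_\theta^\top u$. Thus $Y_\theta$ determines both the critic and the policy gradient.

## 3 Problem Formulation

Agent $k\in[K]$ has its own kernel $P^k$ and reward $R^k$, and a superscript $k$ marks its quantities. It draws $N=TL$ transitions, in $T$ rounds of length $L$. Let $\theta^k_{(n)}$ and $\hat z^k_{(n)}$ be the actor and critic it holds during transition $n$. We study

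$$X^k=\frac1N\sum_{n=1}^N\mathbb E\big\|\hat z^k_{(n)}-z^k_{\theta^k_{(n)}}\big\|^2,\qquad G^k=\frac1N\sum_{n=1}^N\mathbb E\big\|\nabla J^k(\theta^k_{(n)})\big\|^2,$$

and their averages $\bar X,\bar G$ over the agents. If the parameters are constant within rounds, these are the criteria of [1], except that we discard no initial rounds.

The model of [1] further requires all $z^k_\theta$ to lie in a common $r$-dimensional subspace and to cover it well. Our upper bound holds with or without this structure. Our lower bound holds in its presence.

## 4 Algorithm: Personalized Memory-Based AC

Every agent runs the same procedure, so we drop $k$. The constants $n_0,m,b,\beta,L_F,\kappa$ are specified in Section 5.

**Critic.** The critic estimates $Y_\theta$ to a requested accuracy $\epsilon\in\{1,\frac12,\frac14,\dots\}$. It has an expensive routine and a cheap one.

$\mathrm{Evaluate}(\theta,\epsilon)$ runs $\pi_\theta$ for $n=n_0/\epsilon^2$ steps. Write $\phi_i=\phi(s_i)$, $\psi_i=\psi(s_i,s_{i+1})$, $R_i=R(s_i,a_i)$ and $\hat H=\frac1n\sum_i\phi_i\psi_i^\top$. The routine returns the least-squares TD estimate $\tilde Y=[\tilde y,\tilde W]$, where

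$$\tilde y=\hat H^{-1}\frac1n\sum_i\phi_iR_i,\qquad \tilde W=\hat H^{-1}\frac1n\sum_i\phi_i\,(R_i-\psi_i^\top\tilde y)\,\nabla\log\pi_\theta(a_i|s_i)^\top. \tag{4}$$

If $\hat H$ is singular, it returns $0$. The pair $(\theta,\tilde Y)$ is called a *record* and is appended to a list $\mathcal D_\epsilon$.

The cheap routine reuses these records. Let $q=|\mathcal A|(d+1)$. For $Y=[y,W]$, let $\Phi_\theta(s;Y)\in\mathbb R^{q\times(1+p)}$ be the vertical stack, over $a\in\mathcal A$, of the blocks

$$\begin{bmatrix}\pi_a&\nabla\pi_a^\top\\ \pi_a\,y& y\,\nabla\pi_a^\top+\pi_aW\end{bmatrix},\qquad \pi_a=\pi_\theta(a|s).$$

This matrix is affine in $Y$, and the agent can compute it. Let $\Delta(s)\in\mathbb R^q$ be the stack of the unknown vectors $(R(s,a),-\bar\psi(s,a))$. Equations (2) and (3) say exactly that

$$\Delta(s)^\top\Phi_\theta(s;Y_\theta)=0\qquad\text{for all }s,\theta. \tag{5}$$

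Write $\|\Phi\|_{\Sigma^{-1}}=\|\Sigma^{-1/2}\Phi\|_F$. For a state $s$, construct $\Sigma_\epsilon(s)$ as follows. Start from $\Sigma=4\epsilon^2I_q$ and scan the records $(\theta_i,\tilde Y_i)$ of $\mathcal D_\epsilon$ in order. Whenever $\Phi_i=\Phi_{\theta_i}(s;\tilde Y_i)$ satisfies $\|\Phi_i\|_{\Sigma^{-1}}>1$, add $\Phi_i\Phi_i^\top$ to $\Sigma$. In that case we say that $s$ *keeps* the record. Later records do not affect this decision.

$\mathrm{Predict}(\theta,\epsilon)$ runs $\pi_\theta$ for $b$ consecutive batches of $2m$ steps. In each batch, with states $s_0,\dots,s_{2m}$, it solves the linear least-squares problem

$$\min_Y\ \frac1m\sum_{i=m}^{2m-1}\|\Phi_\theta(s_i;Y)\|^2_{\Sigma_\epsilon(s_i)^{-1}}. \tag{6}$$

If the minimum is at most $4$, the batch *votes* for its minimizer. The routine returns any vote that has more than $b/4$ votes, itself included, within Frobenius distance $2\beta\epsilon/3$. If there is none, it *fails*.

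**Remark 1 (Why prediction is possible).** The vector $\Delta(s)$ in (5) does not depend on $\theta$. Each record therefore reveals directions nearly orthogonal to $\Delta(s)$, even if $s$ has never been visited. Problem (6) seeks a $Y$ whose lift lies in those directions, and such a $Y$ has small Bellman residual. A failure shows that the next record will supply a new direction at a sizeable set of states. At any one state, this can happen only $\tilde O(q)$ times.

**Actor.** The actor moves when the estimated gradient exceeds twice its error bound, and then relaxes the accuracy. Otherwise it asks for higher accuracy.

> **Algorithm 1: pMemAC** (run by each agent, and halted after $N$ transitions)
>
> 1. Choose any $\theta$. Set $\hat z=0$, $\epsilon=1$, $n_{\rm rec}=0$, and let all lists be empty.
> 2. **While** $N\epsilon^2>n_0(n_{\rm rec}+1)$:
>    - Set $Y\leftarrow\mathrm{Predict}(\theta,\epsilon)$.
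>    - If it fails, set $Y\leftarrow\mathrm{Evaluate}(\theta,\epsilon)$, append $(\theta,Y)$ to $\mathcal D_\epsilon$, and increase $n_{\rm rec}$ by one.
>    - With $Y=[y,W]$, set $\hat z\leftarrow M^{-1}\Pi_\kappa(y)$ and $g\leftarrow W^\top u$. Here $\Pi_\kappa$ projects onto the ball of radius $\kappa$.
>    - If $\|g\|\ge2\beta\epsilon$ and $\epsilon<1$, *accept*: set $\theta\leftarrow\theta+\frac{\beta\epsilon}{L_F}\frac g{\|g\|}$ and then $\epsilon\leftarrow2\epsilon$. Otherwise set $\epsilon\leftarrow\epsilon/2$.
> 3. Hold $(\theta,\hat z)$ for all remaining transitions.

## 5 Convergence Analysis

The following conditions are imposed for every agent and every $\theta$.

**Assumption 1 (Linear values).** Equation (1) holds, $\|\phi(s)\|\le1$ and $|R(s,a)|\le1$.

**Assumption 2 (Policy regularity).** The score $\nabla\log\pi_\theta(a|s)$ has norm at most $1$ and is $1$-Lipschitz in $\theta$.

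The unit constants are a normalization. Suppose rewards are bounded by $U_r$, and the score is bounded by $B$ and $L_g$-Lipschitz. Rescaling $R$ and $\theta$ then multiplies our bound on $X^k$ by $U_r^2$, and our bound on $G^k$ by $U_r^2\max\{B^2,L_g\}$.

**Assumption 3 (Mixing).** For a known integer $\tau\ge1$, we have $d_{TV}(\mathcal K_\theta^\tau(s,\cdot),\mathcal K_\theta^\tau(s',\cdot))\le\frac12$ for all $s,s'$.

It follows that any two initial distributions are within $2^{-\lfloor i/\tau\rfloor}$ after $i$ steps. The one-step $\rho$-contraction of [1] gives $\tau=\lceil1/(1-\rho)\rceil$.

**Assumption 4 (Exploration).** We have $\|\psi(s,s')\|\le1$. For a known $\kappa\ge1$, the matrix $H_\theta=\mathbb E_{s\sim\mu_\theta}[\phi(s)\bar\psi_\theta(s)^\top]$ is invertible with $\|H_\theta^{-1}\|\le\kappa$.

This assumption does not involve $L$. It implies $d\le\kappa$, because $H_\theta$ has nuclear norm at most $1$.

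**Proposition 1 (Exploration constants).** Let Assumptions 1 and 3 hold.

(a) Suppose the exploration condition of [1] holds. That is, along the stationary chain,
$$x^\top\mathbb E\big[\phi(s_0)(\phi(s_0)-\gamma^L\phi(s_L))^\top\big]x\ge L\lambda\|x\|^2\quad\text{for all }x.$$
Then Assumption 4 holds with $M=2I$, $\Gamma=\frac12$ and $\kappa=\min\{\frac{16\tau}\lambda,\frac4{(1-\gamma)L\lambda}\}$.

(b) Suppose $\mathbb E_{\mu_\theta}[\phi\phi^\top]\succeq\lambda_0I$ and the features span the constant function. Then Assumption 4 holds for an explicit $M$, with $\kappa=195\tau^2\lambda_0^{-3/2}$ and $\Gamma\le\frac1{3(1-\gamma)\sqrt{\lambda_0}}$.

The parameters of the algorithm are

$$\iota=\log(8N^2),\quad n_0=\lceil260^2\kappa^6\tau^2\iota\rceil,\quad m=\lceil52^2\kappa^2\tau^2\rceil,\quad b=\lceil15\iota\rceil,$$

$$D=q\log_2(1+25\kappa^4N^2),\quad \beta=108\kappa^2\sqrt D,\quad L_F=8\kappa^3.$$

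The analysis also uses

$$h=\tau\lceil\log_2(16m)\rceil,\qquad \Lambda=16mD\iota,\qquad \Xi=\beta^2n_0\Lambda=O\big(\kappa^{12}\tau^4|\mathcal A|^2d^2\log^4(2\kappa N)\big).$$

For $\Theta\subseteq\mathbb R^p$, define an approximate version of the coverability coefficient of [19]:

$$C(\Theta)=\inf\Big\{\omega(\mathcal S):\ \mu_\theta(U)\le\omega(U)+\tfrac1{16m}\ \text{ for all }\theta\in\Theta\text{ and measurable }U\Big\}. \tag{7}$$

The infimum is over nonnegative measures $\omega$. Let $C^k_{\rm cov}$ be $C(\mathbb R^p)$ for agent $k$, and let $C_{\rm cov}=\max_kC^k_{\rm cov}$. The algorithm does not need these values.

**Proposition 2 (Coverability).** Under Assumptions 2 and 3:

(a) $\frac12\le C^k_{\rm cov}\le|\mathcal A|^h$.

(b) $C(\Theta)\le3$ for every ball $\Theta$ of radius $1/h$.

(c) If $P^k(\cdot|s,a)\le\omega$ for all $(s,a)$, then $C^k_{\rm cov}\le\omega(\mathcal S)$.

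For example, $C_{\rm cov}\le C$ whenever the transition densities with respect to some probability measure are at most $C$.

### 5.1 Main Convergence Results

Assumptions 1–4 are in force throughout this subsection. Probabilities in Lemmas 1 and 2 are conditional on the history before the call. A record $(\theta,\tilde Y)\in\mathcal D_\epsilon$ is *accurate* if $\|\tilde Y-Y_\theta\|_F\le\epsilon$.

**Lemma 1 (Evaluation error).** For $\epsilon\le1$, $\mathrm{Evaluate}(\theta,\epsilon)$ produces an accurate record with probability at least $1-6e^{-\iota}$.

**Lemma 2 (Prediction error).** Let $N^{-1/2}\le\epsilon\le1$, and let $\mathcal D_\epsilon$ consist of at most $N$ records, all accurate. Define

$$U=\big\{s:\ \|\Phi_\theta(s;Y_\theta)\|_{\Sigma_\epsilon(s)^{-1}}>2\big\}.$$

With probability at least $1-2e^{-\iota}$, the call $\mathrm{Predict}(\theta,\epsilon)$ has both of the following properties.

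(a) If it returns $Y$, then $\|Y-Y_\theta\|_F\le\beta\epsilon$.

(b) If it fails, then $\mu_\theta(U)>\frac1{8m}$.

Prediction uses $2mb$ transitions whatever the value of $\epsilon$. This is the source of the faster rate.

Let $\mathcal G$ be the event that all completed calls satisfy the conclusions of these lemmas. There are at most $N$ iterations, and each has $N^{-1/2}\le\epsilon\le1$. A union bound over the first violating call gives $\mathbb P(\mathcal G^c)\le8Ne^{-\iota}=1/N$. From now on, $n_{\rm rec}$ denotes the final number of records.

**Lemma 3 (Policy gradient analysis).** On $\mathcal G$,

$$\frac1N\sum_{n=1}^N\Big(\|\hat z_{(n)}-z_{\theta_{(n)}}\|^2+\|\nabla J(\theta_{(n)})\|^2\Big)\le\frac{200\,\Gamma^2\beta^2n_0\,(n_{\rm rec}+1)}N.$$

**Lemma 4 (Number of evaluations).** On $\mathcal G$, agent $k$ satisfies both

$$n_{\rm rec}\le\Lambda C^k_{\rm cov}\qquad\text{and}\qquad n_{\rm rec}\le12\Lambda+(68\kappa h\Lambda)^{2/3}\Big(\frac N{\beta^2n_0}\Big)^{1/3}.$$

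**Theorem 1 (Convergence).** There is an absolute constant $c$ such that, under Assumptions 1–4, Algorithm 1 satisfies

$$X^k+G^k\le c\,\Gamma^2\min\left\{\frac{\Xi\,C^k_{\rm cov}}N,\ \ \frac\Xi N+\Big(\frac{\kappa h\,\Xi}N\Big)^{2/3}\right\}$$

for every agent $k$ and every $N\ge1$.

Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** (a) Under the assumptions of [1],

$$\bar X+\bar G\le\tilde O\left(\min\Big\{\frac{C_{\rm cov}}{TL},\ \frac1{(TL)^{2/3}}\Big\}\right).$$

For $L=K^2$, this is at most $\tilde O(C_{\rm cov}/(TK^2))$.

(b) Under Assumptions 1–3 and the conditions of Proposition 1(b),

$$\bar X+\bar G\le\tilde O\left(\frac1{(1-\gamma)^2}\min\Big\{\frac{C_{\rm cov}}{TL},\ \frac1{(TL)^{2/3}}\Big\}\right).$$

Here $\tilde O$ hides logarithms and a polynomial in $\kappa,\tau,|\mathcal A|,U_r,B,L_g$. In (a), $\kappa\le16\tau/\lambda$. In (b), neither the hidden factor nor $C_{\rm cov}$ depends on $\gamma$.

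If the features span the constants, the condition of [1] forces $\lambda\le1-\gamma$. Both the bound of [1] and part (a) then contain hidden horizon factors, and part (b) is the informative statement.

**Remark 2 (Variants).** Appendix H proves the following.

1. The held pair with the smallest $\epsilon$ obeys the bound of Theorem 1 on its own.
2. If parameters may change only between rounds, the bound increases by $O(\Gamma^2\beta^2/T)$.
3. If $\eta$ can only be sampled, one may replace $\mathbb E_\eta\phi$ by an average of $N$ draws, at the cost of a larger $c$.

### 5.2 Lower Bound

**Theorem 2 (Lower bound).** Let $K\ge2$, $\gamma\in(0,1)$ and $N\ge(1-\gamma)^{-2}$. There is a family of $K$-agent instances that satisfies the assumptions of [1] with $d=4$ and $r=2$, and those of Corollary 1(b) with $\tau=1$, $\lambda_0=\frac15$, $|\mathcal A|=4$ and $C_{\rm cov}\le4$, for which the following holds.

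Consider any protocol that knows the shared subspace, communicates without limit, and draws at most $N$ transitions per agent at state-action pairs of its choice. Let $(\theta^k,\hat z^k)_{k\le K}$ be its outputs. Then each of

$$\frac1K\sum_k\mathbb E\|\hat z^k-z^k_{\theta^k}\|^2\qquad\text{and}\qquad\frac1K\sum_k\mathbb E\|\nabla J^k(\theta^k)\|^2$$

is at least $\dfrac{\gamma^2}{6912\,(1-\gamma)^2N}$ on some instance of the family.

A protocol may output a uniformly random iterate, so the bound applies to $\bar X$ and $\bar G$. Hence, for $\gamma\ge\frac12$ and fixed remaining constants, the minimax error in the setting of Corollary 1(b) is $\tilde\Theta((1-\gamma)^{-2}N^{-1})$ for every $K\ge2$. This is consistent with the speedup reported in [1], where the choice $L=K^2$ gives each agent more samples as $K$ grows.

## 6 Conclusion and Discussions

With linear value functions, personalized actors and critics can be trained at the rate $\tilde O(1/N)$, whatever the dimension of the policy. Communication cannot improve the worst-case dependence on $N$, $K$ or $1-\gamma$. A shared subspace may still reduce the dependence on $d$ and on the conditioning of the features, and we have not quantified that gain. We also do not know whether $C_{\rm cov}$ can be replaced by a polynomial in $\kappa$, $\tau$ and $|\mathcal A|$.

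# Appendices

## A Limitations

Like the analysis in [1], ours assumes that (1) is exact. We use this at every state and prove nothing under misspecification. The polynomial $\Xi$ is large and has not been optimized. The universal bound $C_{\rm cov}\le|\mathcal A|^h$ is exponential in the mixing time, although the second branch of Theorem 1 is fully polynomial. Algorithm 1 solves least-squares problems and stores records, so its iterations cost more than those of pFedAC. We report no experiments.

## B Related Work

**Personalized federated RL.** The model and the error criteria come from [1], which builds on [2, 3]. We use none of their convergence results. Woo et al. [4] prove a linear speedup for personalized policies when rewards differ but the transition kernel is shared. Theorem 2 shows that a shared value subspace does not suffice for such a speedup.

**Rates for actor-critic and policy gradient.** The $N^{-2/3}$ bounds of [8, 9] use restarted episodes and do not assume (1). The lower bound of [9] concerns an oracle that hides states and actions, so it does not conflict with Theorem 1. Dong et al. [10] treat momentum AC on one trajectory. They obtain exponent $1/3$ for the unsquared gradient norm, up to an error floor. The optimality-gap results of [12, 13] concern tabular MDPs. The closest fast rate is that of Ni et al. [11], who work offline, assume Bellman completeness, and pay a factor $p^2$.

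**Techniques.** Estimator (4) combines least-squares TD [15] with the gradient critic of [11, 14]. Predicting when certain and sampling otherwise is the principle of [16]. TensorPlan [17] linearizes Bellman consistency for linear state values through a different tensor lift. The determinant count is standard in linear bandits [18]. Integrating a per-state potential against a covering measure is due to [19]. The vote is a standard confidence amplification [20], and the accuracy schedule follows stochastic trust-region methods [21]. Theorem 2 uses Le Cam's method. Our contribution is to use (5) to transfer estimated critics and gradients between policies at unvisited states, and to derive the resulting rates.

## C Preliminary Results

Assumption 2 implies, at every state,

$$\sum_a\|\nabla\pi_\theta\|\le1,\qquad\sum_a|\pi_{\theta'}-\pi_\theta|\le\|\theta'-\theta\|,\qquad\sum_a\|\nabla\pi_{\theta'}-\nabla\pi_\theta\|\le2\|\theta'-\theta\|. \tag{8}$$

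Each $V_\theta(s)$ is differentiable in $\theta$ by the policy gradient theorem [23]. Since $H_\theta$ is invertible, the features span $\mathbb R^d$. Hence $z_\theta$ is a fixed linear function of the values at $d$ states, and $W_\theta$ exists.

**Lemma 5 (Regularity).** We have $\|y_\theta\|\le\kappa$, $\|W_\theta\|_F\le2\kappa^2$ and $\|W_{\theta'}-W_\theta\|_F\le L_F\|\theta'-\theta\|$.

*Proof.* For any matrix $Z$ with $d$ rows, $H_\theta Z=\mathbb E_{\mu_\theta}[\phi\,\bar\psi_\theta^\top Z]$. Therefore

$$\|Z\|_F\le\kappa\sup_s\|\bar\psi_\theta(s)^\top Z\|. \tag{9}$$

Applying (9) to (2) gives $\|y_\theta\|\le\kappa$. Thus $\delta_\theta(s,a)=R(s,a)-\bar\psi(s,a)^\top y_\theta$ satisfies $|\delta_\theta|\le2\kappa$. Applying (9) to (3) gives $\|W_\theta\|_F\le2\kappa^2$, so $y_\theta$ is $2\kappa^2$-Lipschitz. Next, (3) yields

$$\bar\psi_{\theta'}^\top(W_{\theta'}-W_\theta)=\sum_a(\delta_{\theta'}-\delta_\theta)\nabla\pi_{\theta'}^\top+\sum_a\delta_\theta(\nabla\pi_{\theta'}-\nabla\pi_\theta)^\top-(\bar\psi_{\theta'}-\bar\psi_\theta)^\top W_\theta.$$

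By (8), the right side has norm at most $(2\kappa^2+4\kappa+2\kappa^2)\|\theta'-\theta\|\le8\kappa^2\|\theta'-\theta\|$. Now apply (9) at $\theta'$. ∎

**Lemma 6 (Markovian concentration).** Let $f(s,a,s')$ take values in a Euclidean space, with $\|f\|\le1$ and stationary mean $\bar f$ under $\pi_\theta$. Run $\pi_\theta$ from any state, and write $O_i=(s_i,a_i,s_{i+1})$. For $x\ge1$, with probability at least $1-2e^{-x}$,

$$\Big\|\frac1n\sum_{i<n}f(O_i)-\bar f\Big\|\le13\tau\sqrt{x/n}.$$

*Proof.* Let $\chi(s)=\sum_{i\ge0}(\mathbb E[f(O_i)\mid s_0=s]-\bar f)$. By Assumption 3, the series converges and

$$\|\chi(s)-\chi(s')\|\le2\sum_{i\ge0}2^{-\lfloor i/\tau\rfloor}=4\tau.$$

The vectors $d_i=f(O_i)-\bar f+\chi(s_{i+1})-\chi(s_i)$ are martingale differences of norm at most $6\tau$. Pinelis' inequality [22, Theorem 3.5] states that Hilbert-space martingale differences of norm at most $a$ satisfy $\mathbb P(\|\sum_{i<n}d_i\|\ge a\sqrt{2nx})\le2e^{-x}$. Since $\sum_{i<n}(f(O_i)-\bar f)=\sum_{i<n}d_i+\chi(s_0)-\chi(s_n)$, the deviation is at most $6\tau\sqrt{2x/n}+4\tau/n\le13\tau\sqrt{x/n}$. ∎

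**Lemma 7 (The lift).** For all $s,\theta,Y=[y,W]$ and $Y'$:

(a) $\|\Phi_\theta(s;Y)-\Phi_\theta(s;Y')\|_F\le2\|Y-Y'\|_F$ and $\|\Phi_\theta(s;Y)\|_F\le2+2\|Y\|_F$.

(b) $\Delta(s)^\top\Phi_\theta(s;Y)=-\bar\psi_\theta(s)^\top(Y-Y_\theta)-[\,0,\;v(s)^\top]$, where $\|v(s)\|\le\|y-y_\theta\|$.

*Proof.* In block $a$, the nonzero rows of the difference in (a) are $\pi_a(Y-Y')+[0,(y-y')\nabla\pi_a^\top]$. Sum their norms over $a$ and use (8). The same summation gives $\|\Phi_\theta(s;0)\|_F\le2$. For (b), subtract (5). This gives the identity with $v(s)=\sum_a\big(\bar\psi(s,a)^\top(y-y_\theta)\big)\nabla\pi_a$, and (8) bounds its norm. ∎

**Lemma 8 (Per-state memory).** Under the hypotheses of Lemma 2, every state $s$ keeps at most $D$ records of $\mathcal D_\epsilon$. Moreover, every matrix $\Phi$ with $q$ rows satisfies

$$\|\Delta(s)^\top\Phi\|\le3\sqrt D\,\epsilon\,\|\Phi\|_{\Sigma_\epsilon(s)^{-1}}.$$

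*Proof.* An accurate record has $\|\tilde Y_i\|_F\le\kappa+2\kappa^2+1\le4\kappa^2$. Hence $\|\Phi_i\|_F\le10\kappa^2$ by Lemma 7(a). Keeping the record multiplies $\det\Sigma$ by

$$\det\big(I+\Sigma^{-1/2}\Phi_i\Phi_i^\top\Sigma^{-1/2}\big)\ge1+\|\Phi_i\|^2_{\Sigma^{-1}}>2.$$

If $t\le N$ records are kept, then

$$2^t\le\Big(1+\frac{100\kappa^4N}{4\epsilon^2}\Big)^q\le(1+25\kappa^4N^2)^q,$$

so $t\le D$.

By Lemma 7(b), each record satisfies $\|\Delta(s)^\top\Phi_i\|\le2\epsilon$. Also $\|\Delta(s)\|^2\le2|\mathcal A|\le q\le D$. Therefore

$$\Delta(s)^\top\Sigma_\epsilon(s)\Delta(s)\le4\epsilon^2D+4\epsilon^2D\le9D\epsilon^2.$$

The claim follows from the Cauchy–Schwarz inequality. ∎

## D Proof of Lemma 1 (Evaluation Error)

Let $\xi=13\tau\sqrt{\iota/n}$. The choice of $n_0$ gives $\xi\le\epsilon/(20\kappa^3)$. Put $\delta_i=R_i-\psi_i^\top y_\theta$ and $\sigma_i=\nabla\log\pi_\theta(a_i|s_i)$. Apply Lemma 6, with $x=\iota$, to the three functions

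$$\phi_i\psi_i^\top,\qquad f_i=\phi_i\delta_i,\qquad f_i'=\phi_i\big(\delta_i\sigma_i^\top-\psi_i^\top W_\theta\big).$$

Their Frobenius norms are at most $1$, $2\kappa$ and $4\kappa^2$. By (2) and (3), their stationary means are $H_\theta$, $0$ and $0$. With probability at least $1-6e^{-\iota}$, their averages therefore deviate by at most $\xi$, $2\kappa\xi$ and $4\kappa^2\xi$.

On this event $\|\hat H^{-1}\|\le2\kappa$, because $\xi\le1/(2\kappa)$. From (4),

$$\tilde y-y_\theta=\hat H^{-1}\frac1n\sum_if_i,\qquad\tilde W-W_\theta=\hat H^{-1}\frac1n\sum_i\Big(f_i'-\phi_i\psi_i^\top(\tilde y-y_\theta)\sigma_i^\top\Big).$$

Thus $\|\tilde y-y_\theta\|\le4\kappa^2\xi$ and $\|\tilde W-W_\theta\|_F\le16\kappa^3\xi$. The total error is at most $20\kappa^3\xi\le\epsilon$. ∎

## E Proof of Lemma 2 (Prediction Error)

Call a batch *regular* if $\bar H=\frac1m\sum_{i=m}^{2m-1}\phi(s_i)\bar\psi_\theta(s_i)^\top$ satisfies $\|\bar H-H_\theta\|_F\le1/(2\kappa)$. In that case $\|\bar H^{-1}\|\le2\kappa$. By Lemma 6 with $x=4$, each batch is irregular with conditional probability at most $2e^{-4}\le\frac1{16}$.

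**Regular votes are accurate.** Suppose a regular batch votes for $Y=[y,W]$, and let $r_i=\Delta(s_i)^\top\Phi_\theta(s_i;Y)$. The minimum in (6) is at most $4$. Lemma 8 and Jensen's inequality then give

$$\frac1m\sum_i\|r_i\|\le\bar r:=6\sqrt D\,\epsilon.$$

Multiply the identity in Lemma 7(b) by $\phi(s_i)$ and average over the batch:

$$\bar H(Y-Y_\theta)=-\frac1m\sum_i\phi(s_i)\big(r_i+[\,0,\;v(s_i)^\top]\big).$$

The first column gives $\|y-y_\theta\|\le2\kappa\bar r$. The whole identity then gives

$$\|Y-Y_\theta\|_F\le2\kappa(\bar r+2\kappa\bar r)\le6\kappa^2\bar r=\beta\epsilon/3. \tag{10}$$

**Part (a).** By the Azuma–Hoeffding inequality, at most $b/4$ batches are irregular, except with probability $\exp(-2b(3/16)^2)\le e^{-\iota}$. A returned vote is within $2\beta\epsilon/3$ of more than $b/4$ votes, and one of these comes from a regular batch. By (10), the error of the returned vote is at most $\beta\epsilon$.

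**Part (b).** The set $U$ is determined before the call. Suppose $\mu_\theta(U)\le1/(8m)$. Given the earlier batches, the probability that one of $s_m,\dots,s_{2m-1}$ lies in $U$ is at most

$$m\Big(\frac1{8m}+2^{-\lfloor m/\tau\rfloor}\Big)\le\frac3{16},$$

where we used $m/\tau\ge52\sqrt m$. So each batch is regular and avoids $U$ with conditional probability at least $\frac34$. Such a batch votes, because the objective (6) is at most $4$ at $Y=Y_\theta$.

Except with probability $e^{-b/2}\le e^{-\iota}$, there are more than $b/4$ such batches. By (10), their votes are pairwise within $2\beta\epsilon/3$, so the routine does not fail. ∎

## F Proof of Lemma 3 (Policy Gradient Analysis)

Let $F(\theta)=J(\theta)/\Gamma=u^\top y_\theta$. Since $\|u\|\le1$, Lemma 5 shows that $|F|\le\kappa$, that $\|\nabla F\|\le2\kappa^2$, and that $\nabla F$ is $L_F$-Lipschitz.

Suppose $j_*$ iterations are completed. For $0\le j\le j_*$, let $(\theta_j,\hat z_j,\epsilon_j)$ be the values after $j$ of them, and put $\hat y_j=M\hat z_j$. On $\mathcal G$, a completed iteration that starts from these values obtains $Y$ with $\|Y-Y_{\theta_j}\|_F\le\beta\epsilon_j$. In particular, $\|g-\nabla F(\theta_j)\|\le\beta\epsilon_j$.

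**Step 1: an invariant.** We claim that

$$\|\nabla F(\theta_j)\|\le6\beta\epsilon_j,\qquad\|\hat y_j-y_{\theta_j}\|\le2\beta\epsilon_j. \tag{11}$$

This holds at $j=0$, since $\beta\ge2\kappa^2$. Projection does not increase the critic error, so $\|\hat y_{j+1}-y_{\theta_j}\|\le\beta\epsilon_j$.

If the step is not accepted, then $\|g\|<2\beta\epsilon_j$ or $\epsilon_j=1$. In both cases $\|\nabla F(\theta_j)\|\le3\beta\epsilon_j$. Since $\theta_{j+1}=\theta_j$ and $\epsilon_{j+1}=\epsilon_j/2$, the claim holds at $j+1$.

If the step is accepted, its length is $\beta\epsilon_j/L_F$. The new gradient norm is at most $7\beta\epsilon_j$. The new critic error is at most $\beta\epsilon_j(1+2\kappa^2/L_F)\le2\beta\epsilon_j$. Since $\epsilon_{j+1}=2\epsilon_j$, the claim again holds at $j+1$.

**Step 2: the accuracies are square-summable.** In an accepted step, $\langle\nabla F(\theta_j),g/\|g\|\rangle\ge\|g\|-\beta\epsilon_j\ge\beta\epsilon_j$. By smoothness, $F$ increases by at least $\beta^2\epsilon_j^2/(2L_F)$. Since $|F|\le\kappa$,

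$$\sum_{j\text{ accepted}}\epsilon_j^2\le\frac{4\kappa L_F}{\beta^2}\le\frac14. \tag{12}$$

Let $S=\sum_{j=0}^{j_*}\epsilon_j^2$. We have $\epsilon_{j+1}^2\le\epsilon_j^2/4+4\epsilon_j^2\mathbf 1\{j\text{ accepted}\}$. Summing gives $S\le1+S/4+1$, so $S\le3$.

**Step 3: counting transitions.** Let $\epsilon_{(n)}$ be the accuracy in force during transition $n$. The contributions to $\sum_n\epsilon_{(n)}^2$ are as follows.

- All calls to Predict together contribute at most $2mbS\le6mb\le4n_0$.
- Each completed call to Evaluate contributes $n_0$.
- The run may end in an interrupted call to Evaluate, which contributes at most $n_0$. Alternatively, it may end in the holding phase, which contributes at most $N\epsilon_{j_*}^2\le n_0(n_{\rm rec}+1)$.

Therefore

$$\sum_{n=1}^N\epsilon_{(n)}^2\le5n_0(n_{\rm rec}+1). \tag{13}$$

By (11), the $n$th summand in the lemma is at most $40\Gamma^2\beta^2\epsilon_{(n)}^2$. Combining this with (13) completes the proof. ∎

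## G Proof of Lemma 4 (Number of Evaluations)

**Records in a given parameter set.** Fix $\epsilon$. Each record $(\theta_i,\tilde Y_i)\in\mathcal D_\epsilon$ follows a failed prediction. Let $U_i$ and $\Sigma_i(s)$ be the set and the matrices of Lemma 2 for that call. On $\mathcal G$, we have $\mu_{\theta_i}(U_i)>1/(8m)$.

For $s\in U_i$, Lemma 7(a) and $\Sigma_i(s)\succeq4\epsilon^2I$ give

$$\|\Phi_{\theta_i}(s;\tilde Y_i)\|_{\Sigma_i(s)^{-1}}>2-\frac{2\epsilon}{2\epsilon}=1.$$

So every $s\in U_i$ keeps record $i$. By Lemma 8, $\sum_i\mathbf 1_{U_i}(s)\le D$ for every $s$.

Take any $\Theta$ and any measure $\omega$ admissible in (7). If $\theta_i\in\Theta$, then $\omega(U_i)>1/(16m)$. Integrating against $\omega$ shows that $\mathcal D_\epsilon$ has at most $16mD\,\omega(\mathcal S)$ such records.

Every accuracy used satisfies $n_0/N<\epsilon^2\le1$, so at most $\iota$ lists are nonempty. Hence, on $\mathcal G$ and simultaneously for all $\Theta$,

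$$\#\{\text{records with parameter in }\Theta\}\le\Lambda\,C(\Theta). \tag{14}$$

Taking $\Theta=\mathbb R^p$ proves the first bound.

**Records along the actor's path.** Assume $n_{\rm rec}\ge1$. Consider the run from the start of the iteration that creates record number $\lceil n_{\rm rec}/2\rceil$, counting over all lists. This part of the run creates at least $n_{\rm rec}/2$ records. By the loop condition, each of its iterations has $\epsilon_j^2>n_0n_{\rm rec}/(2N)$. By (12), the length $\ell$ of the actor's path during this part satisfies

$$\ell\le\frac\beta{L_F}\sqrt{\frac{2N}{n_0n_{\rm rec}}}\sum_{j\text{ accepted}}\epsilon_j^2\le4\kappa\sqrt{\frac{2N}{\beta^2n_0n_{\rm rec}}}.$$

The path is covered by at most $1+h\ell$ balls of radius $1/h$. Proposition 2(b) and (14) give $n_{\rm rec}/2\le3\Lambda(1+h\ell)$. Therefore either $n_{\rm rec}\le12\Lambda$ or $n_{\rm rec}\le12\Lambda h\ell$. In the second case,

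$$n_{\rm rec}^{3/2}\le68\kappa h\Lambda\sqrt{\frac N{\beta^2n_0}}.$$

This proves the second bound. ∎

## H Proof of Theorem 1 (Main Convergence)

Recall that $\Xi=\beta^2n_0\Lambda$, $\Lambda\ge1$ and $C^k_{\rm cov}\ge\frac12$. On $\mathcal G$, Lemmas 3 and 4 bound the time-averaged error by

$$200\,\Gamma^2\min\left\{\frac{3\,\Xi C^k_{\rm cov}}N,\ \ \frac{13\,\Xi}N+\Big(\frac{68\kappa h\,\Xi}N\Big)^{2/3}\right\}.$$

On every sample path, the projection and Lemma 5 give $\|\hat z-z_\theta\|\le2\kappa\Gamma$ and $\|\nabla J\|\le2\kappa^2\Gamma$. So $\mathcal G^c$ contributes at most $8\kappa^4\Gamma^2/N\le\Gamma^2\Xi/N$ to the expectation. ∎

*Proof of Remark 2.*

1. The smallest $\epsilon_{(n)}^2$ is at most the average. Apply (11) and (13).
2. Delay the updates in each iteration until the current round ends. This adds at most $LS\le3L$ to (13) and changes nothing else.
3. Let $\hat\phi$ be the sample average. The proofs use only $\|u\|\le1$, so they apply to $\hat J(\theta)=\hat\phi^\top z_\theta$. Uniformly in $\theta$, we have $\|\nabla\hat J-\nabla J\|\le2\kappa^2\Gamma\|\hat\phi-\mathbb E_\eta\phi\|$. The expected square of the right side is at most $4\kappa^4\Gamma^2/N$. ∎

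## I Proof of Theorem 2 (Lower Bound)

**The family.** The states are $s=(\sigma,\varsigma)\in\{\pm1\}^2$, with one-hot features and uniform $\eta$. The actions are $\pm e_1,\pm e_2\in\mathbb R^2$. For $\theta\in\mathbb R$, let

$$w_\theta=(\cos\theta,\sin\theta),\qquad\pi_\theta(a|s)=\tfrac14\big(1+\tfrac13\langle a,w_\theta\rangle\big).$$

The score is bounded by $\frac12$ and its derivative by $\frac34$. The mean action is $w_\theta/6$.

Let $\varepsilon=(8N)^{-1/2}$. Agent $k$ has an unknown vector $v^k\in\{0,e_1,e_2\}$. After action $a$, the next state has $\sigma'=1$ with probability $\frac12(1+\varepsilon\langle v^k,a\rangle)$, and $\varsigma'$ is an independent uniform sign. The reward is $R^k(s,a)=\frac12\big(\sigma+(1-\gamma)(-1)^k\big)$. Summing the discounted rewards gives

$$V^k_\theta(s)=\tfrac12\big(\sigma+(-1)^k\big)+t\,\langle v^k,w_\theta\rangle,\qquad t=\frac{\gamma\varepsilon}{12(1-\gamma)}\le\frac1{32}. \tag{15}$$

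**The assumptions.** Every chain mixes in one step, and $\mu^k_\theta(s)\ge\frac15$. Thus $\tau=1$, $\lambda_0=\frac15$, and $C_{\rm cov}\le4$ by Proposition 2(c). The exploration condition of [1] holds with $L\lambda=(1-\gamma^L)/5$.

All value vectors lie in the span of the orthonormal vectors $\frac12\mathbf 1$ and $\frac12\sigma$. Their coordinates are $\big((-1)^k+2t\langle v^k,w_\theta\rangle,\ 1\big)$, which have norm at most $2$. Form the $2\times K$ matrix of these coordinates, at any parameters $\theta^1,\dots,\theta^K$, and divide it by $\sqrt K$. At $t=0$, its smallest singular value is at least $\sqrt{2/3}$. In general it is therefore at least $\sqrt{2/3}-2t\ge\sqrt{1/2}$. So the diversity condition of [1] holds with constant $\frac12$.

**The testing argument.** Draw the $v^k$ independently and uniformly. Fix $k$ and condition on the other agents' vectors. Let $\mathbb P_0,\mathbb P_1,\mathbb P_2$ be the laws of the entire transcript when $v^k=0,e_1,e_2$.

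Only agent $k$'s transitions have different conditional laws under these hypotheses. Each contributes at most $\varepsilon^2$ to $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)$, so this divergence is at most $\frac18$. Pinsker's inequality gives $d_{TV}(\mathbb P_i,\mathbb P_0)\le\frac14$ for $i=1,2$. Hence

$$\int\min\{d\mathbb P_0,d\mathbb P_1,d\mathbb P_2\}\ge\tfrac12.$$

Fix an output $(\theta,\hat z)$. By (15), the three squared gradients are $0$, $t^2\sin^2\theta$ and $t^2\cos^2\theta$, which sum to $t^2$. The three critic targets $z_0,z_1,z_2$ satisfy

$$4t^2=\|z_1-z_0\|^2+\|z_2-z_0\|^2\le4\sum_{i=0}^2\|\hat z-z_i\|^2.$$

So for either loss, the sum over the three hypotheses is at least $t^2$. Agent $k$'s Bayes risk is therefore at least

$$\frac13\cdot\frac12\cdot t^2=\frac{\gamma^2}{6912(1-\gamma)^2N}.$$

Average over $k$, and choose an instance whose risk is at least the Bayes risk. ∎

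## J Additional Supporting Propositions

### J.1 Proof of Proposition 1 (Exploration Constants)

Fix $\theta$, write $\mu=\mu_\theta$, and run the chain in stationarity. For bounded $f$, let

$$\mathcal E_i(f)=\tfrac12\mathbb E\big(f(s_0)-f(s_i)\big)^2=\mathbb Ef^2-\mathbb E\big[f(s_0)f(s_i)\big].$$

The triangle inequality gives $\mathcal E_i\le i^2\mathcal E_1$, and Cauchy–Schwarz gives $\mathcal E_i\le2\operatorname{Var}f$.

The operator $f\mapsto\mathcal K_\theta^{4\tau}f-\mu f$ has norm at most $\frac18$ on $L^\infty(\mu)$ and at most $2$ on $L^1(\mu)$. By Riesz–Thorin interpolation, its norm on $L^2(\mu)$ is at most $\frac12$. Therefore

$$\operatorname{Var}f\le2\mathcal E_{4\tau}(f)\le32\tau^2\mathcal E_1(f). \tag{16}$$

Consequently, $\mathcal E_L\le\min\{L^2,64\tau^2\}\,\mathcal E_1\le8L\tau\,\mathcal E_1$.

**(a)** With $M=2I$ we have $\|\psi\|\le1$. For $f=\phi^\top x$,

$$2x^\top H_\theta x=(1-\gamma)\mathbb Ef^2+\gamma\mathcal E_1(f).$$

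Using the hypothesis and $1-\gamma^L\le L(1-\gamma)$,

$$L\lambda\|x\|^2\le(1-\gamma^L)\mathbb Ef^2+\gamma^L\mathcal E_L(f)\le16L\tau\,x^\top H_\theta x.$$

The middle expression is also at most $2\mathbb Ef^2\le4x^\top H_\theta x/(1-\gamma)$. These two inequalities give the two bounds on $\|H_\theta^{-1}\|$.

**(b)** Note that $\lambda_0\le1$. For any $x$,

$$\|\phi^\top x\|_\infty\le\|x\|\le\lambda_0^{-1/2}\|\phi^\top x\|_{L^2(\mu)}. \tag{17}$$

Let $\phi^\top x_\circ\equiv1$, fix any state $s_\circ$, and set $M=3\big(I-\gamma x_\circ\phi(s_\circ)^\top\big)$. Then

$$M^{-1}=\tfrac13\Big(I+\tfrac\gamma{1-\gamma}x_\circ\phi(s_\circ)^\top\Big),\qquad\psi(s,s')=\tfrac13\big(\phi(s)-\gamma\phi(s')+\gamma\phi(s_\circ)\big).$$

Hence $\|\psi\|\le1$. The bound on $\Gamma$ follows from $\|x_\circ\|\le\lambda_0^{-1/2}$.

Given $y$, put $w=H_\theta y$, $f=\phi^\top M^{-1}y$ and $f_c=f-\mu f$. For every function $f_1$ in the span of the features, (17) gives

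$$\big|\mathbb E\big[f_1(s_0)(f(s_0)-\gamma f(s_1))\big]\big|\le\lambda_0^{-1/2}\|f_1\|_{L^2(\mu)}\|w\|.$$

Taking $f_1=1$ yields $(1-\gamma)|\mu f|\le\lambda_0^{-1/2}\|w\|$.

For $f_1=f_c$, the left side equals $(1-\gamma)\operatorname{Var}f+\gamma\mathcal E_1(f)$, which is at least $\operatorname{Var}f/(32\tau^2)$ by (16). Together with (17), this gives $\|f_c\|_\infty\le32\tau^2\|w\|/\lambda_0$.

Finally,

$$\tfrac13\phi^\top y=f-\gamma f(s_\circ)=f_c-\gamma f_c(s_\circ)+(1-\gamma)\mu f.$$

This function has supremum norm at most $65\tau^2\|w\|/\lambda_0$. Applying (17) once more gives $\|y\|\le195\tau^2\lambda_0^{-3/2}\|H_\theta y\|$. ∎

### J.2 Proof of Proposition 2 (Coverability)

By the choice of $h$, we have $\mu_\theta(U)\le\eta\mathcal K_\theta^h(U)+1/(16m)$ for all $U$. Suppose a policy $\pi'$ and a number $\alpha$ satisfy $\pi_\theta\le\alpha\pi'$ for all $\theta\in\Theta$. Then $\omega=\alpha^h\eta\mathcal K_{\pi'}^h$ is admissible in (7), so $C(\Theta)\le\alpha^h$.

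**(a)** For the upper bound, take $\pi'$ uniform and $\alpha=|\mathcal A|$. For the lower bound, take $U=\mathcal S$ in (7).

**(b)** Let $\pi'$ be the policy at the center of the ball. By Assumption 2, we may take $\alpha=e^{1/h}$, which gives $C(\Theta)\le e\le3$.

**(c)** Stationarity gives $\mu_\theta=\mu_\theta\mathcal K_\theta\le\omega$, so $\omega$ is admissible. ∎
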